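# Sharp Comparison of ℓ₁ and ℓ₂ Regularization for Unimodal Signals and Arbitrary System Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Representer theorems describe the form of ℓ₁-regularized solutions for every system matrix, but they say nothing about accuracy. We compare the errors of ℓ₁ and ℓ₂ regularization, again with no assumption on the matrix. The noise is white and Gaussian. The $N$ signal coefficients have a common variance and are independent, symmetric and unimodal, possibly after conditioning on hidden scales; they need not be sparse. The ℓ₁ estimator uses a fixed rule for ties and a regularization parameter that depends only on the two variances. We prove that its coefficientwise mean absolute errors have a sum of squares at most an absolute constant times the mean-square error of the best linear estimator. Its own mean-square error is at most $C\log(2N)$ times that error. The logarithm is necessary, even for Gaussian signals and oracle tuning. In the other direction, ℓ₁ regularization can be better by an arbitrarily large factor. The proofs rest on an information inequality: a description of small entropy can remove only a small part of the ℓ₁ cost of the solution.

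***Index Terms*—** Linear inverse problems, ℓ₁ regularization, Lasso, Wiener filter, representer theorems, transportation inequalities.

## I. Introduction

The two standard ways to stabilize a linear inverse problem are to penalize the squared ℓ₂-norm or the ℓ₁-norm of the unknown. Unser, Fageot and Gupta [1] compared them through representer theorems. With $M$ measurements, the ℓ₂ solution lies in a subspace fixed by the system matrix, while the extreme ℓ₁ solutions use at most $M$ atoms from a dictionary that does not depend on this matrix. They concluded that ℓ₁ regularization is the better way to impose prior knowledge. Their description has since been extended to splines [2] and to general convex regularizers [3], [4].

These theorems leave open whether the sparse solution is close to the signal. A practitioner who chooses ℓ₁ regularization would like to know what can be lost when the signal is not sparse and the columns of the matrix are highly correlated. Statisticians know the informal answer, that little is lost, as the "bet on sparsity" principle [5, Sec. 16.2.2].

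The available error estimates do not settle this question. Classical guarantees require restricted isometry, restricted eigenvalues or incoherence [6]–[8]. Exact risks, and comparisons between penalties, are known asymptotically for Gaussian matrices [9], [10]. Lecué and Shang [11] derive instance-dependent rates, with examples in which ℓ₁ outperforms ℓ₂. Pathak and Ma [12] show that, on ill-conditioned matrices and worst-case sparse signals, even the best-tuned ℓ₁ estimator misses the minimax rate by a polynomial factor. Comparisons with ℓ₂ regularization that hold for every matrix are known for linear methods, such as spectral truncation [13] and early stopping [14]. They use the singular value decomposition, which does not diagonalize the ℓ₁ problem. A scalar ancestor of our result is the bound of Hodges and Lehmann [15]: under a symmetric unimodal law, the asymptotic efficiency of the median relative to the mean is at least $1/3$.

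We answer the question for white unimodal signals in white Gaussian noise. This class contains both signal models in the experiments of [1]. For every system matrix, ℓ₁ regularization with a fixed rule for ties matches the Wiener error up to a constant when its own errors are measured by first moments. In mean square, the worst possible ratio has order exactly $\log N$.

Section II states the results. Section III constructs dual certificates at all dyadic scales and derives the information inequality (Theorem 11). Section IV converts it into error bounds. Appendix A proves a concavity lemma, and Appendix B constructs the matrices that force the logarithm.

## II. Accuracy of ℓ₁ Versus ℓ₂ Regularization

### A. Signal Model and Estimators

We observe
$$\mathbf y=\mathbf H\mathbf x+\sigma\mathbf n,$$
where $\mathbf H\in\mathbb R^{M\times N}$ is deterministic, $\sigma>0$, and $\mathbf n$ is a standard Gaussian vector independent of $\mathbf x$.

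*Definition 1 (Unimodal Signal):* The signal $\mathbf x$ is *unimodal* if $x_j=b_jU_j$, where the $U_j$ are i.i.d. uniform on $[-1,1]$ and $\mathbf b$ is a nonnegative, square-integrable random vector independent of them. It is *white with variance $\gamma^2>0$* if $\mathbb Ex_j^2=\gamma^2$ for all $j$.

By Khinchin's theorem, every symmetric unimodal law, with or without an atom at zero, is a scale mixture of centered uniform laws [16, Sec. V.9]. The definition therefore covers independent Gaussian, Laplace, Bernoulli-Gauss and finite-variance Student coefficients. The $b_j$ may be dependent, so random supports with arbitrary structure are allowed too.

For a white signal, the best linear estimator is the Wiener filter, which minimizes $\|\mathbf y-\mathbf H\mathbf v\|_2^2+(\sigma/\gamma)^2\|\mathbf v\|_2^2$. Its mean-square error is
$$\mathcal E_{\rm LS}=\gamma^2\operatorname{tr}\boldsymbol\Pi,\qquad \boldsymbol\Pi=\big(\mathbf I+(\gamma/\sigma)^2\mathbf H^T\mathbf H\big)^{-1}.\tag{1}$$
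Its competitor is the penalized basis pursuit, or Lasso,
$$\hat{\mathbf x}\in\arg\min_{\mathbf v\in\mathbb R^N}\ \tfrac12\|\mathbf y-\mathbf H\mathbf v\|_2^2+\lambda\|\mathbf v\|_1 .\tag{2}$$

We fix one of two rules for ties: take the minimizer of least Euclidean norm, or the one for which $(|v_1|,\dots,|v_N|)$ is lexicographically smallest. All minimizers share one residual and hence one subgradient of the ℓ₁-norm, so each $|v_j|$ is linear on the solution set. The second rule thus selects an extreme point, which has at most $M$ nonzero entries by [1, Th. 6].

### B. Two Elementary Scenarios

Let $\sigma=\gamma=\lambda=1$. First take $\mathbf H=h\mathbf I$, and let $x_j$ be $\mathcal N(0,h^{-6})$ with probability $h^6$ and zero otherwise. As $h\to0$, the Wiener error per coefficient tends to $1$. The error of (2), which is a soft threshold, is at most
$$h^6(h^{-2}+h^{-4})+h^{-2}\,\mathbb E(|n_1|-1/h)_+^2\longrightarrow0 .$$
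Hence ℓ₁ can win by any factor.

Next take a Gaussian signal and the single measurement $\mathbf H=\omega(1,\dots,1)$, with $\omega\to\infty$. An extreme solution assigns the whole sum $\sum_jx_j$ to one coefficient. Its mean-square error there is $N-1$, whereas that of the Wiener filter is below $1$. Yet the total errors are $2(N-1)$ and $N-1$. A general comparison must therefore sum over the coefficients.

### C. Comparison Theorems

Throughout, $C$ and $c$ denote positive absolute constants, $A\lesssim B$ means $A\le CB$, and logarithms are natural.

*Theorem 2 (Comparison for Every System Matrix):* Assume that

- $\mathbf H$ is any real $M\times N$ matrix;
- $\mathbf x$ is unimodal and white with variance $\gamma^2$;
- $\hat{\mathbf x}$ solves (2) with $\lambda=\sigma^2/\gamma$, under either rule for ties.

Then
$$\sum_{j=1}^N\big(\mathbb E|\hat x_j-x_j|\big)^2\le C\,\mathcal E_{\rm LS},\tag{3}$$
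$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\le C\log(2N)\,\mathcal E_{\rm LS}.\tag{4}$$
More generally, for $1\le p<2$,
$$\sum_{j}\|\hat x_j-x_j\|_{L^p}^2\le C_p\Big(1+\max_j\frac{\|x_j\|_{L^{p/(2-p)}}}{\gamma}\Big)\mathcal E_{\rm LS}.\tag{5}$$
If $\mathbf x$ is unimodal but not necessarily white, then for every $\gamma>0$, with $\lambda=\sigma^2/\gamma$ and $\boldsymbol\Pi$ as in (1),
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\le C\log(2N)\sum_j\Pi_{jj}\big(\gamma^2+\mathbb Ex_j^2\big).\tag{6}$$

The proof occupies Sections III and IV. For Gaussian signals, (5) is free of the dimension for every $p<2$. The next theorem, proved in Appendix B, shows that this stops at $p=2$.

*Theorem 3 (Necessity of the Logarithm):* Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_N)$ and $\sigma=1$. For every sufficiently large $N$, there is a matrix $\mathbf H$ with $M<N$ such that, with probability at least $1/2$, every minimizer of (2) for every $\lambda>0$ satisfies
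$$\|\hat{\mathbf x}-\mathbf x\|_2^2\ge c\log(N)\,\mathcal E_{\rm LS}.$$

For regular priors, Theorem 2 yields a comparison with all estimators, linear or not.

*Corollary 4 (Comparison With the Bayes Error):* In Theorem 2, let the $x_j$ be i.i.d. with an absolutely continuous density of finite Fisher information $J$. Then (3) and (4) hold with $\mathcal E_{\rm LS}$ replaced by $J\gamma^2\,\mathbb E\|\mathbf x-\mathbb E[\mathbf x|\mathbf y]\|_2^2$.

*Proof:* By the van Trees inequality [17], every estimator has mean-square error at least $\operatorname{tr}(J\mathbf I+\sigma^{-2}\mathbf H^T\mathbf H)^{-1}$. Since $J\gamma^2\ge1$, this is at least $\mathcal E_{\rm LS}/(J\gamma^2)$. ■

The factor $J\gamma^2$ is $1$ for Gaussian signals and $2$ for Laplace signals. Without noise, the comparison with ℓ₂ no longer needs equal variances.

*Corollary 5 (Noise-Free Measurements):* Let $\mathbf x$ be unimodal, and let $\mathcal V$ be the set of minimizers of $\|\mathbf v\|_1$ subject to $\mathbf H\mathbf v=\mathbf H\mathbf x$. Then
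$$\mathbb E\operatorname{dist}(\mathbf x,\mathcal V)^2\le C\log(2N)\,\mathbb E\|\mathbf x-\mathbf H^+\mathbf H\mathbf x\|_2^2 .$$

*Proof:* Apply (6) with $\gamma=\sqrt\sigma$ and let $\sigma\to0$. Then $\boldsymbol\Pi\to\mathbf I-\mathbf H^+\mathbf H$, and the $x_j$ are uncorrelated, so the right side has the stated limit. For $\mathbf v\in\mathcal V$,
$$\frac{\|\mathbf y-\mathbf H\hat{\mathbf x}\|_2^2}{2\lambda}+\|\hat{\mathbf x}\|_1\le\frac{\sqrt\sigma}2\|\mathbf n\|_2^2+\|\mathbf v\|_1 .$$
Thus $\hat{\mathbf x}$ stays bounded and its cluster points lie in $\mathcal V$. Fatou's lemma concludes the proof. ■

Unimodality cannot be weakened to symmetry. Take independent signs $x_j$, $N$ odd, $\sigma=1$, and $\mathbf H=\omega(\mathbf I-\mathbf 1\mathbf 1^T/N)$ with $\omega\to\infty$. Then $\mathcal E_{\rm LS}\to1$, while $\hat{\mathbf x}\to\mathbf x-\operatorname{median}(\mathbf x)\mathbf 1$ has error $1$ in every coefficient.

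For a penalty $\|\mathbf L\mathbf v\|_1$ with $\mathbf L$ invertible, the results apply to the coefficients $\mathbf L\mathbf x$ and the matrix $\mathbf H\mathbf L^{-1}$. They then control $\mathbf L(\hat{\mathbf x}-\mathbf x)$, which has the same Euclidean norm as the signal error when $\mathbf L$ is orthogonal.

## III. An Information Inequality for ℓ₁ Solutions

### A. Preliminaries

We rescale so that $\sigma=\gamma=\lambda=1$. Until the end of Section IV we condition on $\mathbf b$, and we order the coefficients so that $b_1\le\dots\le b_N$. The error $\mathbf e=\mathbf x-\hat{\mathbf x}$ minimizes
$$\mathbf v\mapsto\|\mathbf x-\mathbf v\|_1+\tfrac12\|\mathbf n+\mathbf H\mathbf v\|_2^2 .\tag{7}$$
The residual $\mathbf r^0=\mathbf n+\mathbf H\mathbf e$ satisfies $\mathbf u^0=\mathbf H^T\mathbf r^0\in\partial\|\hat{\mathbf x}\|_1$. We set
$$s_j=\max(1,b_j),\qquad \Delta^2=\sum_js_j^2\Pi_{jj},\qquad t_j=\mathbb E[U_je_j],\qquad T=\sum_js_jt_j .$$
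Our target is $\Delta^2$. The covariance $T$ serves as an intermediate measure of complexity, much as covariance penalties do in risk estimation [18].

*Lemma 6 (Crude Bound):* $(\mathbb E\|\mathbf e\|_2^6)^{1/6}\lesssim N^2\Delta$.

*Proof:* Put $\nu^2=\mathbf e^T\boldsymbol\Pi^{-1}\mathbf e=\|\mathbf e\|_2^2+\|\mathbf H\mathbf e\|_2^2$. Then $|e_j|\le\nu\sqrt{\Pi_{jj}}$ and $\|\mathbf e\|_2\le\nu\min(1,\Delta)$. Let $\mathbf n_0$ be the projection of $\mathbf n$ on the range of $\mathbf H$, whose dimension is at most $N$. Comparing $\mathbf e$ with $\mathbf 0$ in (7) gives
$$\|\mathbf e\|_1+\tfrac14\|\mathbf H\mathbf e\|_2^2\le\|\mathbf n_0\|_2^2+2\sum_j\min(b_j,|e_j|)\le\|\mathbf n_0\|_2^2+2N\sqrt{\Delta\nu}.$$
The left side is at least $\nu-1$. Hence $\nu\le2+2\|\mathbf n_0\|_2^2+4N^2\Delta$, and so $\|\mathbf e\|_2\le\Delta(2+2\|\mathbf n_0\|_2^2+4N^2)$. ■

Let $\mathbb E_j$ and $\mathbb P_j$ denote integration over $U_j$ alone. Let $\mathbf e^{(j)}$ be the error obtained when $U_j$ is replaced by an independent copy.

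*Lemma 7 (Resampling One Coefficient):* The error $e_j$ is a nondecreasing function of $U_j$, and
$$\mathbb E|e_j-e_j^{(j)}|=2t_j,\qquad \mathbb E\|\mathbf H(\mathbf e-\mathbf e^{(j)})\|_2^2\le4t_j .\tag{8}$$
If $b_j>0$ and $\pi_j=(\mathbb E_j[U_je_j]/b_j)^{1/2}$, then for all $\tau\ge0$,
$$\mathbb P_j(|\hat x_j|\le\tau)\le4(\pi_j+\tau/b_j).\tag{9}$$

*Proof:* Let $\mathbf x,\mathbf x^*$ differ only in that $x_j<x_j^*$, and suppose that $e_j>e_j^*$. Consider the candidates $\mathbf x-\mathbf e^*$ and $\mathbf x^*-\mathbf e$ for the two problems. Relative to $\hat{\mathbf x}$ and $\hat{\mathbf x}^*$, the residuals and all entries other than the $j$th are exchanged. The two $j$th entries keep their sum and lie strictly between $\hat x_j$ and $\hat x_j^*$. The sum of the objectives does not increase, so both candidates are minimizers. The sum of the squared norms decreases strictly, and the sum of the two vectors of absolute values does not increase in any entry. This contradicts either rule for ties.

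For a nondecreasing $f$ on $[-1,1]$ and independent uniform variables $U,U^*$,
$$\mathbb E[Uf(U)]=\int\frac{1-w^2}4\,df(w)=\tfrac12\mathbb E|f(U)-f(U^*)|.\tag{10}$$
This gives the first part of (8). Next,
$$\|\mathbf H(\mathbf e-\mathbf e^{(j)})\|_2^2=\langle\mathbf u^0-\mathbf u^{0,(j)},\mathbf e-\mathbf e^{(j)}\rangle .$$
The terms with index $i\ne j$ are nonpositive, by monotonicity of the subdifferential. The $j$th is at most $2|e_j-e_j^{(j)}|$, which gives the second part.

Let $\theta$ be the probability in (9). The corresponding values of $U_j$ in $[-1+\theta/2,1-\theta/2]$ form a set of Lebesgue measure at least $\theta$. Hence $e_j$ increases by at least $b_j\theta-2\tau$ on this interval, and (10) gives $b_j\pi_j^2\ge\frac\theta8(b_j\theta-2\tau)$. Therefore $\theta\le4\tau/b_j$ or $\theta\le4\pi_j$. ■

### B. Dual Certificates at Dyadic Scales

The letter $a$ will always range over $\{1,2,4,\dots\}$. Define
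$$S_a=\{j:s_j<a\},\qquad I_a=S_{2a}\setminus S_a,\qquad \mathbf z_a=\big((U_j)_{j\in S_a},\mathbf n\big).$$
Note that $S_1$ is empty. For $b\ge0$, let $\varphi_b(v)=\max_{|u|\le1}(uv-bu^2/2)$ be the Huber function. It equals $v^2/(2b)$ for $|v|<b$ and $|v|-b/2$ otherwise.

At scale $a$, we average the terms of (7) that belong to large coefficients:
$$\ell_{a,j}(v)=\begin{cases}|x_j-v|,&j\in S_a,\\ \mathbb E|x_j-v|=b_j/2+\varphi_{b_j}(v),&j\notin S_a.\end{cases}$$
For $\mathbf r$ in $\mathcal K=\{\mathbf r:\|\mathbf H^T\mathbf r\|_\infty\le1\}$, we write $\mathbf u=\mathbf H^T\mathbf r$. The primal and dual objectives are
$$F_a(\mathbf v;\mathbf z_a)=\sum_j\ell_{a,j}(v_j)+\tfrac12\|\mathbf n+\mathbf H\mathbf v\|_2^2,$$
$$D_a(\mathbf r;\mathbf z_a)=\sum_jd_j(u_j)+\langle\mathbf r,\mathbf n\rangle-\tfrac12\|\mathbf r\|_2^2,$$
where $d_j(u)=ux_j$ for $j\in S_a$ and $d_j(u)=b_j(1-u^2)/2$ otherwise. With $\delta_j(v,u)=\ell_{a,j}(v)+uv-d_j(u)\ge0$, we have
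$$F_a-D_a=\sum_j\delta_j(v_j,u_j)+\tfrac12\|\mathbf n+\mathbf H\mathbf v-\mathbf r\|_2^2 .\tag{11}$$

*Definition 8 (Certificate):* A certificate at scale $a$ is a square-integrable function $\mathbf r(\mathbf z_a)$ with values in $\mathcal K$. Its gap is
$$G_a(\mathbf r)=\mathbb E\big[F_a(\mathbf e;\mathbf z_a)-D_a(\mathbf r(\mathbf z_a);\mathbf z_a)\big]\ge0 .$$

The exact certificate $\mathbf r^0$ can be very sensitive to the signal. We stabilize it with a concave reward. The use of uniform concavity to make the contributions of different scales summable is familiar from martingale theory [19]. The particular reward below is designed to be small on coefficients that are already well estimated.

Let
$$\psi(u)=2^{3/2}-(1+u)^{3/2}-(1-u)^{3/2},\qquad \kappa(\alpha,\beta)=\frac{\alpha\beta}{\alpha+\beta},$$
with $\kappa(0,0)=0$. On $[-1,1]$, the function $\psi$ is even, concave, Lipschitz and at most $1$, and $\frac45(1-|u|)\le\psi(u)\le3(1-|u|)$. On $[0,\infty)^2$, the function $\kappa$ is concave, nondecreasing, Lipschitz and at most $\min(\alpha,\beta)$.

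For a random variable $w\in[0,1]$ and a σ-field $\mathcal F$, let $w^*$ be a conditionally independent copy of $w$, and put
$$B(w|\mathcal F)=\mathbb E[\kappa(w,w^*)|\mathcal F]=\int_0^\infty\big(\mathbb E[w\exp(-\tau w)|\mathcal F]\big)^2d\tau .\tag{12}$$
The integral shows that $\mathbb EB(w|\mathcal F)$ is nondecreasing in $\mathcal F$. The following lemma is proved in Appendix A.

*Lemma 9 (Strong Concavity):* For random variables $u,u'\in[-1,1]$ with midpoint $\bar u$,
$$B(\psi(\bar u)|\mathcal F)-\tfrac12B(\psi(u)|\mathcal F)-\tfrac12B(\psi(u')|\mathcal F)\ge c\,\big(\mathbb E[\,|u-u'|\,|\mathcal F]\big)^2 .$$

The reward of a certificate is
$$Q_a(\mathbf r)=\sum_{j\in S_a}Q^j(\mathbf r),\qquad Q^j(\mathbf r)=b_j^2\,\mathbb EB\big(\psi(u_j)\,|\,U_1,\dots,U_{j-1}\big).$$
Set $\varepsilon=1/256$, and let $\mathbf r_a$ be the certificate that minimizes
$$a\,G_a(\mathbf r)-\varepsilon\,Q_a(\mathbf r).\tag{13}$$
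This functional is continuous and strongly convex on a closed convex subset of $L^2$, so $\mathbf r_a$ exists and is unique. The functional is invariant under $\mathbf r(\mathbf z)\mapsto-\mathbf r(-\mathbf z)$. Hence $\mathbf r_a$ is odd and $\mathbb E\mathbf r_a=\mathbf 0$. We abbreviate $G_a=G_a(\mathbf r_a)$ and $Q_a=Q_a(\mathbf r_a)$.

*Proposition 10 (Summability of the Gaps):* $\sum_aaG_a\le10T$.

*Proof:* We first show that, for every certificate at scale $a$ and every $j\in S_a$,
$$Q^j(\mathbf r)\le64\,b_j\big(t_j+\mathbb E\delta_j(e_j,u_j)\big).\tag{14}$$
Assume $b_j>0$ and put $w=\psi(u_j)$. Then $\delta_j=|\hat x_j|-u_j\hat x_j\ge w|\hat x_j|/3$. By the monotonicity of (12), we may condition on all variables except $U_j$. Bound $\min(w,w^*)$ by the copy that has the larger $|\hat x_j|$. Then (9) gives
$$B\le8\,\mathbb E_j\big[w(\pi_j+|\hat x_j|/b_j)\big].$$
Splitting according to whether $|\hat x_j|\le b_j\pi_j$ gives $\pi_j\mathbb E_jw\le8\pi_j^2+\mathbb E_j[w|\hat x_j|]/b_j$. Since $b_j\mathbb E\pi_j^2=t_j$, (14) follows.

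Now test (13) with $\tilde{\mathbf r}=\mathbb E[\mathbf r_{2a}|\mathbf z_a]$. For $j\in I_a$, conditioning the inequality $u_j(U_j+\tilde u_j)\le|U_j+\tilde u_j|$ on $\mathbf z_a$ gives
$$\mathbb E[u_jx_j|\mathbf z_a]\le b_j(1-\tilde u_j^2)/2 .$$
Jensen's inequality handles the other dual terms, so $\mathbb ED_a(\tilde{\mathbf r})\ge\mathbb ED_{2a}(\mathbf r_{2a})$. For $j\in I_a$, (8) also gives
$$\mathbb E\ell_{a,j}(e_j)=\mathbb E|x_j-e_j^{(j)}|\le\mathbb E|x_j-e_j|+2t_j .$$
Therefore $G_a(\tilde{\mathbf r})\le G_{2a}+2\sum_{j\in I_a}t_j$.

For $j\in S_a$, we have $Q^j(\tilde{\mathbf r})\ge Q^j(\mathbf r_{2a})$. Indeed, $(u,u^*)\mapsto\kappa(\psi(u),\psi(u^*))$ is concave, and we may integrate over the two copies of $(U_i)_{i\in I_a}$. The remaining terms of $Q_{2a}$ are bounded by (14) at scale $2a$. Altogether,
$$aG_a-\varepsilon Q_a\le\tfrac34(2aG_{2a})-\varepsilon Q_{2a}+\tfrac52\sum_{j\in I_a}s_jt_j .$$

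For a scale $A>\max_js_j$, the residual $\mathbf r^0$ is a certificate with zero gap, so $AG_A\le\varepsilon Q_A$. Summing over $a<A$ and using $Q_1=0$, we obtain
$$\sum_{a\le A}aG_a\le\tfrac34\sum_{a\le A}aG_a+\tfrac52T .$$
The claim follows as $A\to\infty$. ■

### C. Incompressibility of the Error

The vector $\mathbf m$ below should be viewed as a coarse description of the error. The theorem limits the ℓ₁ cost that can be saved by subtracting it. We write $\operatorname{Ent}$ for Shannon entropy.

*Theorem 11 (Information Inequality):* For every scale $a$ and every discrete, integrable random vector $\mathbf m\in\mathbb R^N$ that is a function of $(\mathbf U,\mathbf n)$,
$$\sum_j\mathbb E\big[\ell_{a,j}(e_j)-\ell_{a,j}(e_j-m_j)\big]\lesssim G_a+a\operatorname{Ent}(\mathbf m).\tag{15}$$

*Proof:* Assume that $k=\operatorname{Ent}(\mathbf m)$ is finite and write $\mathbf z=\mathbf z_a$. We use the sequential coupling method of Marton and Talagrand [20], [21].

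List the coordinates of $\mathbf z$ with the $U_j$ first, in increasing order of $j$. Let $\mathcal F_l$ be generated by $\mathbf m$ and the first $l$ coordinates. Let $z_l'$ be the image of $z_l$ under the nondecreasing map that sends its conditional law given $\mathcal F_{l-1}$ to its unconditional law. Since $\mathbf m$ is discrete, these laws have densities and the maps are almost surely invertible. Thus $\mathbf z'$ has the law of $\mathbf z$ and is independent of $\mathbf m$. Moreover, $\mathcal F_l$ is also generated by $\mathbf m,z_1',\dots,z_l'$.

Let $k_l$ be the Kullback-Leibler divergence of the conditional law from the unconditional one. It is $\mathcal F_{l-1}$-measurable, and the chain rule gives $\sum_l\mathbb Ek_l=I(\mathbf m;\mathbf z)\le k$. For a uniform coordinate, $|U_j-U_j'|$ is at most twice the total variation distance between the two laws. Pinsker's inequality then gives $|U_j-U_j'|\le\sqrt{2k_j}$. For a Gaussian coordinate, Talagrand's inequality [21] gives $\mathbb E[(z_l-z_l')^2|\mathcal F_{l-1}]\le2k_l$.

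Put $\mathbf r=\mathbf r_a(\mathbf z)$, $\mathbf r'=\mathbf r_a(\mathbf z')$ and $D=\mathbb ED_a(\mathbf r;\mathbf z)$. Define
$$\alpha=D-\mathbb ED_a(\mathbf r';\mathbf z),\qquad \beta=D-\mathbb ED_a(\mathbf r;\mathbf z'),$$
$$V_1=\sum_{j\in S_a}b_j^2\,\mathbb E\big(\mathbb E[\,|u_j-u_j'|\,|\mathcal F_{j-1}]\big)^2,\qquad V_2=\mathbb E\|\mathbf r-\mathbf r'\|_2^2 .$$
By (11), both expected dual values subtracted from $D$ are at most $\mathbb E\min_{\mathbf v}F_a(\mathbf v;\mathbf z)\le D+G_a$. Hence $\alpha,\beta\ge-G_a$. The coupling bounds and the Cauchy-Schwarz inequality give
$$\alpha+\beta=\sum_{j\in S_a}b_j\mathbb E(u_j-u_j')(U_j-U_j')+\mathbb E\langle\mathbf r-\mathbf r',\mathbf n-\mathbf n'\rangle\le\sqrt{2k(V_1+V_2)}.\tag{16}$$

For each fixed value of $\mathbf m$, the midpoint $(\mathbf r+\mathbf r')/2$ is a function of $\mathbf z'$, and so it is a certificate. By strong concavity of $D_a$, its gap averaged over $\mathbf m$ is at most $G_a+\beta/2-V_2/8$. Its averaged reward is
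$$\sum_{j\in S_a}b_j^2\,\mathbb EB\big(\psi(\tfrac{u_j+u_j'}2)\,\big|\,\mathcal F_{j-1}\big)\ge Q_a+cV_1 .$$
Here we used Lemma 9 and the monotonicity of (12), noting that both $(U_i)_{i<j}$ and $(U_i')_{i<j}$ are $\mathcal F_{j-1}$-measurable.

Since $\mathbf r_a$ minimizes (13) and $a\ge1$, it follows that $V_1+V_2\lesssim a\beta$. Then (16) gives $\beta\le G_a+C\sqrt{ak\beta}$, so $\beta\lesssim G_a+ak$. A second use of (16) gives $\alpha\lesssim G_a+ak$.

Finally, apply (11) to $\mathbf e$, $\mathbf r'$ and $\mathbf z$. Since $\delta_j(e_j-m_j,u_j')\ge0$,
$$G_a+\alpha\ge\sum_j\mathbb E\delta_j(e_j,u_j')\ge\sum_j\mathbb E\big[\ell_{a,j}(e_j)-\ell_{a,j}(e_j-m_j)+u_j'm_j\big].$$
The vector $\mathbf u'$ is centered and independent of $\mathbf m$, so $\mathbb Eu_j'm_j=0$. ■

## IV. Error Analysis

We apply Theorem 11 to three descriptions of the error: a point of a net, a list of large entries, and a set of rounded principal components. The resulting bounds involve
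$$\Theta=T+\Delta^2 .$$
We then show that $T\lesssim\Delta^2$.

### A. The Poorly Observed Subspace

Let $\mathcal W$ be spanned by the eigenvectors of $\mathbf H^T\mathbf H$ with eigenvalue at most $1$, and let $\mathbf P$ be the orthogonal projector on $\mathcal W$. Then $\mathbf P\preceq2\boldsymbol\Pi$, and $d=\dim\mathcal W\le2\Delta^2$. Put $\chi(\mathbf v)=\sum_j\varphi_{s_j}(v_j)$. We shall use $\chi(\mathbf v)\le\|\mathbf v\|_2^2/2$ and $\varphi_b(v+w)\le2\varphi_b(v)+2\varphi_b(w)$.

*Lemma 12 (Huber Error):* $\mathbb E\|\mathbf e-\mathbf P\mathbf e\|_2^2+\mathbb E\chi(\mathbf e)\lesssim\Theta$.

*Proof:* At scale $1$ there is no reward, and $\mathbf r_1(\mathbf n)$ is the proximal map of an even convex function. Hence $\mathbf f=\mathbf r_1(\mathbf n)-\mathbf n$ is an odd, 1-Lipschitz function of $\mathbf n$. The Gaussian Poincaré inequality, $\operatorname{Var}g(\mathbf n)\le\mathbb E\|\nabla g\|_2^2$, gives $\mathbb E\mathbf f\mathbf f^T\preceq\mathbf I$. By (11), $\mathbb E\|\mathbf H\mathbf e-\mathbf f\|_2^2\le2G_1\le20T$. The matrix $(\mathbf I-\mathbf P)\mathbf H^+$ maps $\mathbf H\mathbf e$ to $\mathbf e-\mathbf P\mathbf e$. Its operator norm is at most $1$ and its squared Frobenius norm is at most $2\operatorname{tr}\boldsymbol\Pi$. This proves the first bound, and also the second if $d=0$.

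Let $d\ge1$, $X=\mathbb E\chi(\mathbf e)$ and $\rho=\eta(X+\Theta)$, with $\eta\in(0,1)$ to be chosen. Give $\mathcal W$ the norm $\|\cdot\|_*$ whose unit ball is $\{\chi\le\rho\}$. Fix a maximal 1-separated subset of $\mathcal W$, and let $\mathbf m$ be its point nearest to $\mathbf P\mathbf e$. The remainder $\mathbf w=\mathbf e-\mathbf m$ satisfies $\mathbb E\chi(\mathbf w)\le2\rho+C\Theta$.

By convexity, $\|\mathbf m\|_*\le2+\chi(\mathbf P\mathbf e)/\rho$. Thus $R=\lceil\|\mathbf m\|_*\rceil$ has mean at most $C/\eta$. By comparison of volumes, at most $(2R+1)^d$ points of the net have norm at most $R$. Hence
$$\operatorname{Ent}(\mathbf m)\le\operatorname{Ent}(R)+d\,\mathbb E\log(2R+1)\lesssim d\log(2/\eta).$$

For $b\le s$, $m\ne0$ and $\theta=\varphi_s(w)/\varphi_s(m)$, we have
$$\varphi_b(w)\le(\theta+\sqrt\theta)\,\varphi_b(m).\tag{17}$$
Indeed, if $|w|\le|m|$, then $\varphi_b(w)/\varphi_b(m)\le|w/m|\le\sqrt\theta$. Otherwise, use that $\varphi_b/\varphi_s$ is nonincreasing on $(0,\infty)$.

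Call $j$ *good* if $m_j\ne0$ and $\mathbb E[\varphi_{s_j}(w_j)|\mathbf m]\le\varphi_{s_j}(m_j)/100$. For good $j$, (17) and Jensen's inequality give
$$\mathbb E[\varphi_{b_j}(e_j)-\varphi_{b_j}(w_j)|\mathbf m]\ge\tfrac12\varphi_{b_j}(m_j)-2\,\mathbb E[\varphi_{b_j}(w_j)|\mathbf m]\ge\tfrac14\varphi_{s_j}(m_j).$$
Apply (15) with $a=1$ to the vector that retains only the good entries of $\mathbf m$. It is a function of $\mathbf m$, so its entropy is no larger. The other entries contribute at most $100\,\mathbb E\chi(\mathbf w)$ to $\mathbb E\chi(\mathbf m)$. Consequently,
$$X\le2\mathbb E\chi(\mathbf m)+2\mathbb E\chi(\mathbf w)\le C\eta X+C\Theta\log(2/\eta).$$
A small absolute $\eta$ completes the proof. ■

### B. Large Entries of the Error

Write $\mathbf e=\mathbf c+\mathbf o$, where $c_j$ is $e_j$ clipped to $[-s_j,s_j]$ and $o_j$ is the overshoot.

*Lemma 13 (Overshoot):* For $1\le p<2$,
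$$\sum_j\|o_j\|_{L^p}^2\le C_p\Theta,\qquad \mathbb E\|\mathbf o\|_2^2\lesssim\log(2N)\,\Theta .$$

*Proof:* For $\tau\in\{s_j,2s_j,4s_j,\dots\}$, put
$$q_{j\tau}=\mathbb P(\tau<|e_j|\le2\tau),\qquad L_{j\tau}=\log(6/q_{j\tau}),\qquad A_j^2=\sum_\tau\frac{q_{j\tau}\tau^2}{L_{j\tau}},$$
omitting pairs with $q_{j\tau}=0$. We claim that
$$\sum_jA_j^2\lesssim\Theta.\tag{18}$$

Call $(j,\tau)$ *admissible at scale $a$* if $\tau\ge C_1aL_{j\tau}$, where $C_1\ge4$. Set $m_j=\tau\operatorname{sign}(e_j)$ when $\tau<|e_j|\le2\tau$ for an admissible pair, and $m_j=0$ otherwise. By subadditivity of entropy,
$$\operatorname{Ent}(\mathbf m)\le\sum_{\rm adm}q_{j\tau}L_{j\tau}\le\frac1{C_1a}\sum_{\rm adm}q_{j\tau}\tau<\infty .$$
When $|m_j|=\tau$, the saving $\ell_{a,j}(e_j)-\ell_{a,j}(e_j-m_j)$ is at least $\tau-2b_j$ if $j\in S_a$, and at least $\varphi_{b_j}(\tau)$ otherwise. In both cases it is at least $\tau/2$. For a large absolute $C_1$, (15) therefore gives
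$$\sum_{\rm adm}q_{j\tau}\tau\lesssim G_a .$$

Multiply by $a$ and sum over the scales. Every pair with $\tau\ge C_1L_{j\tau}$ is admissible at some scale $a\ge\tau/(2C_1L_{j\tau})$. By Proposition 10, these pairs contribute at most $CT$ to (18). The others contribute at most $C_1\sum q_{j\tau}\tau\le2C_1\mathbb E\chi(\mathbf e)$. Lemma 12 now proves (18).

Fix $p'\in(p,2)$. From $q_{j\tau}/L_{j\tau}\le(A_j/\tau)^2$ we get $q_{j\tau}\le C_{p'}\min\{1,(A_j/\tau)^{p'}\}$. Hence
$$\mathbb E|o_j|^p\le\sum_\tau(2\tau)^pq_{j\tau}\le C_pA_j^p,$$
which gives the first bound.

For the second, use $\mathbb E\|\mathbf o\|_2^2\le4\sum q_{j\tau}\tau^2$. The pairs with $L_{j\tau}\le10\log(2N)$ are covered by (18). The remaining ones have $\sqrt{q_{j\tau}}\lesssim N^{-5}$. Markov's inequality and Lemma 6 give
$$\sum_\tau\sqrt{q_{j\tau}}\,\tau^2\lesssim\|e_j\|_{L^6}^2\lesssim N^4\Delta^2,$$
so these pairs contribute at most $C\Delta^2$ in total. ■

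### C. Moderate Entries of the Error

*Lemma 14 (Reduction to the Overshoot):* Let $\mathcal R$ be an orthogonal projection on the Hilbert space of square-integrable random variables, applied to vectors entrywise. Then
$$\mathbb E\|\mathcal R\mathbf e\|_2^2\lesssim\Theta+\mathbb E\|\mathcal R\mathbf o\|_2^2 .$$

*Proof:* We first split $\mathbf c=\mathbf c'+\mathbf c''$ so that
$$\mathbb E\|\mathbf c''\|_2^2\lesssim\Theta,\qquad \mathbb E\big[\mathbf c'_{I_a}(\mathbf c'_{I_a})^T\big]\preceq Ca^2\mathbf I\quad\text{for all }a.\tag{19}$$
On $I_1$ we have $c_j^2\le4\varphi_{s_j}(e_j)$, so Lemma 12 lets us take $c_j'=0$.

For $a\ge2$ and $j\in I_a$, we have $b_j=s_j\in[a,2a)$. The derivative of $\ell_{a,j}$ is $(1/a)$-Lipschitz, and its value at $e_j$ is $g_j=c_j/b_j$. Let $\mathbf g''$ be the projection of $\mathbf g=(g_j)_{j\in I_a}$ on the eigenvectors of $\mathbb E\mathbf g\mathbf g^T$ whose eigenvalues $\mu_l$ exceed a constant $C_2\ge2$. Round each coefficient of $\mathbf g''$ in this orthonormal basis to the nearest integer, and call the result $\tilde{\mathbf g}$. The $l$th integer has second moment at most $4\mu_l$, so $\operatorname{Ent}(\tilde{\mathbf g})\lesssim\sum_l\log\mu_l$.

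Take $\mathbf m=a\tilde{\mathbf g}$ on $I_a$ and zero elsewhere. The left side of (15) is at least
$$a\,\mathbb E\big[\langle\mathbf g,\tilde{\mathbf g}\rangle-\tfrac12\|\tilde{\mathbf g}\|_2^2\big]=\frac a2\,\mathbb E\big[\|\mathbf g''\|_2^2-\|\mathbf g''-\tilde{\mathbf g}\|_2^2\big]\ge\frac a2\sum_l\big(\mu_l-\tfrac14\big).$$
For a large absolute $C_2$, the entropy term is absorbed, and $\sum_l\mu_l\lesssim G_a/a$. Set $c_j''=b_jg_j''$. Then $\mathbb E\|\mathbf c''_{I_a}\|_2^2\lesssim aG_a$, and the second-moment matrix of $\mathbf c'_{I_a}$ is at most $4C_2a^2\mathbf I$. Proposition 10 gives (19).

Now put $\boldsymbol\xi=\mathcal R\mathbf P\mathbf e$ and $\boldsymbol\zeta=\boldsymbol\xi-\mathcal R\mathbf c'$. By (19) and Lemma 12,
$$\mathbb E\|\boldsymbol\zeta\|_2^2\lesssim\Theta+\mathbb E\|\mathcal R\mathbf o\|_2^2 .$$
Expand $\boldsymbol\xi=\sum_l\sqrt{\nu_l}\,Z_l\mathbf v_l$, with orthonormal random variables $Z_l$ and orthonormal vectors $\mathbf v_l\in\mathcal W$. Then
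$$\mathbb E\|\boldsymbol\xi_{I_a}\|_2^2=\sum_l\|\mathbb E[Z_l\boldsymbol\xi_{I_a}]\|_2^2 .$$
The terms with $\nu_l\le C_3a^2$ sum to at most $C_3a^2\sum_{j\in I_a}P_{jj}$. For each other term, (19) gives $\|\mathbb E[Z_l\mathcal R\mathbf c'_{I_a}]\|_2^2\le Ca^2$. Bessel's inequality handles $\boldsymbol\zeta$. Therefore
$$\mathbb E\|\boldsymbol\xi_{I_a}\|_2^2\le2C_3\sum_{j\in I_a}s_j^2\Pi_{jj}+2Ca^2\,\#\{l:\nu_l>C_3a^2\}+2\,\mathbb E\|\boldsymbol\zeta_{I_a}\|_2^2 .$$
Summed over $a$, the middle term is at most $3C\,\mathbb E\|\boldsymbol\xi\|_2^2/C_3$. It is absorbed by taking $C_3=6C$. Lemma 12 bounds the remaining part $\mathcal R(\mathbf e-\mathbf P\mathbf e)$. ■

### D. Completion of the Proof

The covariance $T$ depends only on the part of the error that is linear in $\mathbf U$. Rare large entries have little effect on that part, which is why the next bound has no logarithm.

*Proposition 15 (Covariance Bound):* $T\lesssim\Delta^2$.

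*Proof:* Let $\mathcal R$ project on the linear span of $U_1,\dots,U_N$. Every $Z$ in this span satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By duality, $\|\mathcal Ro_j\|_{L^2}\lesssim\|o_j\|_{L^{4/3}}$. Lemmas 13 and 14 then give $\mathbb E\|\mathcal R\mathbf e\|_2^2\lesssim\Theta$.

Put $w_j=s_jU_j$, so that $T=\mathbb E\langle\mathbf w,\mathbf e\rangle$. Since $\mathbb E\|\boldsymbol\Pi\mathbf w\|_2^2\le\Delta^2$,
$$\mathbb E\langle\mathbf w,\boldsymbol\Pi\mathbf e\rangle=\mathbb E\langle\boldsymbol\Pi\mathbf w,\mathcal R\mathbf e\rangle\lesssim\Delta\sqrt\Theta .$$
We have $\mathbf I-\boldsymbol\Pi=\boldsymbol\Pi\mathbf H^T\mathbf H$ and $\boldsymbol\Pi\mathbf H^T\mathbf H\boldsymbol\Pi\preceq\boldsymbol\Pi$. Hence $|[(\mathbf I-\boldsymbol\Pi)\mathbf v]_j|\le\sqrt{\Pi_{jj}}\,\|\mathbf H\mathbf v\|_2$ for every $\mathbf v$. As $U_j$ is centered and independent of $\mathbf e^{(j)}$, (8) gives
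$$\mathbb E\langle\mathbf w,(\mathbf I-\boldsymbol\Pi)\mathbf e\rangle\le\sum_js_j\sqrt{\Pi_{jj}}\;\mathbb E\|\mathbf H(\mathbf e-\mathbf e^{(j)})\|_2\le2\sum_js_j\sqrt{\Pi_{jj}t_j}\le2\Delta\sqrt T .$$
Thus $T\lesssim\Delta\sqrt{T+\Delta^2}$, which implies the claim. ■

*Proof of Theorem 2:* Conditionally on $\mathbf b$, we now have $\Theta\lesssim\Delta^2$. Lemma 14 with $\mathcal R$ equal to the identity, together with Lemma 13, gives
$$\mathbb E\big[\|\mathbf e\|_2^2\,\big|\,\mathbf b\big]\lesssim\log(2N)\,\Delta^2 .$$
Since $\mathbb Es_j^2\le1+3\mathbb Ex_j^2$, averaging over $\mathbf b$ proves (6), and hence (4).

For a white signal, $\mathbb E\Delta^2\le4\mathcal E_{\rm LS}$. Lemma 13 and Jensen's inequality give $\sum_j\|o_j\|_{L^p}^2\le C_p\mathcal E_{\rm LS}$, where the norms now include the average over $\mathbf b$. Since $c_j^2/s_j\le2\varphi_{s_j}(e_j)$, Lemma 12 gives $\sum_j\mathbb E[c_j^2/s_j]\lesssim\mathcal E_{\rm LS}$. With $r=p/(2-p)$, Hölder's inequality yields
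$$\|c_j\|_{L^p}^2\le\mathbb E[c_j^2/s_j]\,\|s_j\|_{L^r}\le\mathbb E[c_j^2/s_j]\,\big(1+2\|x_j\|_{L^r}\big).$$
This proves (5). The case $p=1$ gives (3). ■

## V. Conclusion

For white unimodal signals in white Gaussian noise, the sparse solutions described by the representer theorem of [1] include one that is nearly as accurate as the Wiener filter, whatever the system matrix. The loss is at most a constant in the first-moment sense of (3), and its worst-case order in mean square is $\log N$. The gain can be arbitrarily large. The parameter $\lambda=\sigma^2/\gamma$ requires no knowledge of the matrix or of the sparsity level.

The bounds concern the finite-dimensional problem and the coefficients on which the penalty acts. They make no claim about prediction error or redundant analysis operators, and we have not optimized the absolute constants.

## Appendix A: Proof of Lemma 9

We work under the conditional law given $\mathcal F$ and omit it from the notation. Put
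$$w=\psi(\bar u),\qquad g=w-\tfrac12\big(\psi(u)+\psi(u')\big)\ge0 .$$
We have $-\psi''(v)\ge\frac34(1-|v|)^{-1/2}$. Between $u$ and $u'$, we also have $1-|v|\le2(1-|\bar u|)\le\frac52w$. Hence
$$(u-u')^2\le20\,g\sqrt w .\tag{20}$$
In particular, $u=u'$ and $g=0$ when $w=0$.

By concavity of $\kappa$, the left side in Lemma 9 is at least
$$B(w)-B(w-g)\ge2\,\mathbb E[gR(w)],\qquad R(t)=\mathbb E\frac{(w^*)^2}{(t+w^*)^2}\quad(t>0).$$
On the event $\Omega_i=\{2^{-i-1}<w\le2^{-i}\}$, we have $R(w)\ge\mathbb P(\Omega_i)/9$. Therefore
$$\mathbb E\big[\sqrt w/R(w);\,w>0\big]\le9\sum_{i\ge0}2^{-i/2}<31 .$$
By (20) and the Cauchy-Schwarz inequality, $(\mathbb E|u-u'|)^2\le620\,\mathbb E[gR(w)]$. ■

## Appendix B: Proof of Theorem 3

We construct a matrix that sends a fixed fraction of the ℓ₁-norm through a single column, selected by the signs of $k$ measurements. The notation is local to this appendix.

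*1) The matrix.* Let $k$ be the largest multiple of $4$ with $2k^216^k\le N$. Set $R=16^k$ and $\eta=k^{-2}$. Let $\mathbf s$ range over the vectors of $\{\pm1\}^k$ with $s_1=1$. The measurement space has the orthonormal basis $\mathbf d_i$, $\mathbf f_{\mathbf s,i}$, for $1\le i\le k$. The matrix $\mathbf H_0$ has three kinds of columns:

- the *base* columns $\mathbf d_i$, each repeated $R$ times;
- the *links* $(\theta s_i\mathbf d_i+\mathbf f_{\mathbf s,i})/c_\theta$, for $\theta\in\{\eta,1\}$, where $c_\theta=\frac14+\frac\theta2$;
- the *hubs* $-\frac8k\sum_i\mathbf f_{\mathbf s,i}$.

There are $N_0\le2kR$ columns, each of ℓ₁-norm at most $8$. Every basis vector is a combination of columns with coefficients of ℓ₁-norm at most $2$.

*2) A primal-dual pair.* Consider data $\mathbf g=\sum_ig_i\mathbf d_i$ with nonzero entries. By symmetry we may assume $g_1>0$. Let $\mathbf s^*=\operatorname{sign}(\mathbf g)$, let $A$ index the $k/4$ smallest magnitudes, and let $t=\max_{i\in A}|g_i|$. Assume that $\min_i|g_i|\ge\eta t$.

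We represent $\mathbf g$ with base columns and the columns of $\mathbf s^*$. Give the hub the coefficient $kt/8$. For $i\in A$, give the links coefficients $c_\theta\alpha_\theta\ge0$ with $\sum_\theta\alpha_\theta=t$ and $\sum_\theta\theta\alpha_\theta=|g_i|$. For $i\notin A$, give the link with $\theta=1$ the coefficient $c_1t$, and one base column the coefficient $s_i^*(|g_i|-t)$. The total ℓ₁-norm is
$$V=\tfrac12\sum_{i\in A}|g_i|+\sum_{i\notin A}|g_i| .$$

For the dual vector, take $\mathbf r=\sum u_i\mathbf d_i+\sum w_{\mathbf s,i}\mathbf f_{\mathbf s,i}$, with $u_i=s_i^*/2$ on $A$ and $u_i=s_i^*$ elsewhere. Then $\langle\mathbf r,\mathbf g\rangle=V$. Both links of $(\mathbf s,i)$ have inner product with $\mathbf r$ in $[-1,1]$ exactly when $w_{\mathbf s,i}$ lies in
$$[-\tfrac14-\eta,\ \tfrac14]\quad\text{if }s_iu_i=\tfrac12,\qquad[-\tfrac14-\tfrac{3\eta}2,\ -\tfrac14]\quad\text{if }s_iu_i=1,$$
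or in the reflected interval if $s_iu_i<0$.

For $\mathbf s=\mathbf s^*$, choose the right endpoints. Their sum is $-k/8$. Any other $\mathbf s$ disagrees with $\mathbf s^*$ somewhere and agrees at $i=1$. Its right endpoints thus sum to at least $-k/8+\eta$, and its left endpoints to at most $k/8-\eta$. We can therefore choose each $w_{\mathbf s,i}$ at distance at least $\eta/k$ from both endpoints, with $|\sum_iw_{\mathbf s,i}|\le k/8$.

With these choices, $\|\mathbf r\|_\infty\le1$ and $\|\mathbf H_0^T\mathbf r\|_\infty\le1$. The links with $\mathbf s\ne\mathbf s^*$ have inner products of magnitude at most $1-k^{-3}$.

*3) Stability.* Let $\mathbf v$ have minimal ℓ₁-norm subject to $\mathbf H_0\mathbf v=\mathbf g+\boldsymbol\xi$. Then $\|\mathbf v\|_1\le V+2\|\boldsymbol\xi\|_1$ and $\langle\mathbf r,\mathbf H_0\mathbf v\rangle\ge V-\|\boldsymbol\xi\|_1$. Hence
$$\sum_l\big(|v_l|-[\mathbf H_0^T\mathbf r]_l\,v_l\big)\le3\|\boldsymbol\xi\|_1,$$
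and every term is nonnegative.

Take $i\in A$ with $|g_i|=t$. The base columns $\mathbf d_i$ have inner product $\pm\frac12$ with $\mathbf r$, and both links of $(\mathbf s^*,i)$ have inner product $1$. So the following have total size at most $Ck^3\|\boldsymbol\xi\|_1$: the coefficients of these base columns, the coefficients of all links with $\mathbf s\ne\mathbf s^*$, and the negative parts of the coefficients $v_\theta$ of the links of $(\mathbf s^*,i)$.

The equation in row $\mathbf d_i$ now gives $\sum_\theta v_\theta/c_\theta\ge t-Ck^3\|\boldsymbol\xi\|_1$. The equation in row $\mathbf f_{\mathbf s^*,i}$ shows that the hub of $\mathbf s^*$ has coefficient at least
$$\frac k8\big(t-Ck^3\|\boldsymbol\xi\|_1\big).\tag{21}$$

*4) Random data.* Let $\mathbf H=\operatorname{diag}(\omega\mathbf H_0,\sqrt N\,\mathbf I_{N-N_0})$. Then $M<N$ and $\mathcal E_{\rm LS}\le N_0+1\le3kR$. Problem (2) separates over the two blocks.

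Choose $\lambda_0$, depending only on $N$, so that with probability at least $0.9$ the estimate of the second block vanishes for all $\lambda\ge\lambda_0$. Since $N-N_0\ge k^2R$, the signal energy in that block is at least $k^2R/2$ with probability tending to $1$. This gives an error of that size for all $\lambda\ge\lambda_0$.

For $\lambda\le\lambda_0$, let $\mathbf v$ be the first block of any minimizer, and let $\mathbf x_0,\mathbf n_0$ be the corresponding blocks of the signal and noise. The vector $\mathbf v$ has minimal ℓ₁-norm given $\mathbf H_0\mathbf v$. Its residual $\boldsymbol\rho$ satisfies $\|\omega\mathbf H_0^T\boldsymbol\rho\|_\infty\le\lambda_0$, and hence $\|\boldsymbol\rho\|_\infty\le2\lambda_0/\omega$. Write
$$\mathbf H_0\mathbf v=\mathbf H_0\mathbf x_0+(\mathbf n_0-\boldsymbol\rho)/\omega=\mathbf g+\boldsymbol\xi,$$
where $\mathbf g$ is the contribution of the base columns to $\mathbf H_0\mathbf x_0$. The $g_i$ are i.i.d. $\mathcal N(0,R)$. For large $\omega$, the norm $\|\boldsymbol\xi\|_1$ is bounded, uniformly over $\lambda\le\lambda_0$ and all minimizers, by a random variable of mean at most $Ck2^k$.

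As $k\to\infty$, the ratio $t/\sqrt R$ converges in probability to the lower quartile of $|\mathcal N(0,1)|$, which exceeds $0.3$. With probability tending to $1$, we also have
$$\min_i|g_i|\ge\eta t,\qquad Ck^3\|\boldsymbol\xi\|_1\le\sqrt R/100,$$
and all true hub coefficients are at most $k$ in magnitude. By (21), the squared error is then at least $ck^2R$.

For large $N$, the two ranges of $\lambda$ are covered simultaneously with probability at least $1/2$. Since $k^2R\ge k\,\mathcal E_{\rm LS}/3$ and $k\ge c\log N$, the theorem follows. ■

## References

[1] M. Unser, J. Fageot, and H. Gupta, "Representer theorems for sparsity-promoting ℓ₁ regularization," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, 2016.

[2] M. Unser, J. Fageot, and J. P. Ward, "Splines are universal solutions of linear inverse problems with generalized TV regularization," *SIAM Rev.*, vol. 59, no. 4, 2017.

[3] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, "On representer theorems and convex regularization," *SIAM J. Optim.*, vol. 29, no. 2, 2019.

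[4] K. Bredies and M. Carioni, "Sparsity of solutions for variational inverse problems with finite-dimensional data," *Calc. Var. Partial Differential Equations*, vol. 59, 2020.

[5] T. Hastie, R. Tibshirani, and J. Friedman, *The Elements of Statistical Learning*, 2nd ed. Springer, 2009.

[6] E. J. Candès, J. K. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, no. 8, 2006.

[7] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, no. 4, 2009.

[8] E. J. Candès and Y. Plan, "Near-ideal model selection by ℓ₁ minimization," *Ann. Statist.*, vol. 37, no. 5A, 2009.

[9] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[10] S. Wang, H. Weng, and A. Maleki, "Which bridge estimator is the best for variable selection?" *Ann. Statist.*, vol. 48, no. 5, 2020.

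[11] G. Lecué and Z. Shang, "Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method," arXiv:2610.30622, 2026.

[12] R. Pathak and C. Ma, "On the design-dependent suboptimality of the Lasso," arXiv:2402.00382, 2024.

[13] P. S. Dhillon, D. P. Foster, S. M. Kakade, and L. H. Ungar, "A risk comparison of ordinary least squares vs ridge regression," *J. Mach. Learn. Res.*, vol. 14, 2013.

[14] A. Ali, J. Z. Kolter, and R. J. Tibshirani, "A continuous-time view of early stopping for least squares regression," in *Proc. AISTATS*, 2019.

[15] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the t-test," *Ann. Math. Statist.*, vol. 27, no. 2, 1956.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

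[18] B. Efron, "The estimation of prediction error: Covariance penalties and cross-validation," *J. Amer. Statist. Assoc.*, vol. 99, 2004.

[19] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, no. 3, 1996.
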